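# Lower Bounds for Myerson Payments in Position Auctions for AI-Generated Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balseiro et al. [2025] study position auctions in which each advertiser–position pair has its own click-through rate and displayed ads draw clicks from one another. Under the multinomial logit (MNL) user model, they find the revenue-optimal allocation with one linear program. Their payments come from discretizing an integral, so the auction is only $\epsilon$-incentive compatible ($\epsilon$-IC). We ask whether $\epsilon$ can be made exponentially small in polynomial time.

We answer this for deterministic $\epsilon$-IC auctions that come within $\epsilon$ of the optimal virtual welfare at every report profile. Fix a smooth regular value distribution. If its virtual value is affine above the reserve, with rational parameters, then exact payments are easy. If it is not affine there, the Exponential Time Hypothesis gives a constant $c>0$ such that no such MNL auction runs in time $O(L^{c\log L}\epsilon^{-c})$ on inputs of length $L$. For the same non-affine distributions, exponentially small error is #P-hard under the cascade user model. Unconditionally, one advertiser's allocation curve among $n$ advertisers can have $n^{\Omega(\log n)}$ steps under MNL and $2^{\Omega(n)}$ steps under the cascade model.

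## 1 Introduction

Payments in classical position auctions [Varian, 2007; Edelman et al., 2007] are easy to compute. An advertiser who raises its bid moves through at most $m$ positions, and its truthful payment has one term for each move.

Ads placed inside AI-generated text behave differently. In the model of Balseiro et al. [2025], an ad's click-through rate (CTR) depends on the passage that hosts it and on the other ads shown. A higher bid can therefore rearrange the competitors and change the bidder's CTR while the bidder stays in place. The payment of Myerson [1981] depends on every such rearrangement.

For this reason, the revenue-optimal MNL auction of Balseiro et al. (their Theorem 4.1) is only $\epsilon$-IC. They note that the allocation curve might have exponentially many pieces, and they integrate it on a grid. This leaves two questions. Can the curve really have superpolynomially many pieces? If so, can its integral still be computed quickly, as it can for VCG payments?

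### 1.1 Our Contribution

We call a deterministic auction *$\epsilon$-accurate* if it is $\epsilon$-IC and loses at most $\epsilon$ in virtual welfare at every report profile. Exact payments may be irrational, so an efficient exact auction should mean one running in time $\mathrm{poly}(L,\log(1/\epsilon))$. All advertisers share one fixed regular distribution, whose virtual value is smooth and efficiently computable (Section 2.2). We call the distribution *curved* if its virtual value is not affine above the reserve. An example is $F(v)=v^2$ on $[0,1]$.

**Reductions between Payments and Winner Determination.** In Section 3, we record that exact payments need only $n+1$ winner determinations when the virtual value is affine with rational parameters. For bounded supports, under mild endpoint conditions, $O(n\epsilon^{-1/2})$ winner determinations give an $\epsilon$-accurate auction. Conversely, for a curved distribution, every $\epsilon$-accurate auction reveals a weighted area between two optimal-value curves. Both hardness proofs use this fact.

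**Lower Bounds in the MNL Model.** In Section 4, we construct allocation curves with $n^{\Omega(\log n)}$ steps (Theorem 4.1). Our main result, Theorem 4.2, shows that integrating such curves is hard for every curved distribution. An $\epsilon$-accurate auction with running time $\mathrm{poly}(L,\log(1/\epsilon))$ would solve 3-SAT on $q$ variables in time $2^{O(\sqrt q)}$. Under the Exponential Time Hypothesis (ETH), even time $\mathrm{poly}(L)\,\epsilon^{-o(1)}$ is impossible.

For $F(v)=v^2$, then, the optimal allocation is exactly computable in polynomial time. Yet under ETH, the best exponent of $1/\epsilon$ for the whole auction lies between a positive constant and $1/2$. Its exact value remains open.

**Lower Bounds in the Cascade Model.** In Section 5, we construct allocation curves with exponentially many steps (Theorem 5.1). For every curved distribution, we prove that $\epsilon$-accurate auctions with exponentially small $\epsilon$ are #P-hard (Theorem 5.2). Unless the polynomial hierarchy collapses, even a winner determination oracle does not make them efficient.

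**Scope.** The lower bounds concern auctions that output the payment itself. A random charge with the correct expectation can be produced by sampling [Archer et al., 2003; Babaioff et al., 2015], and we do not rule this out. We also do not treat auctions whose virtual welfare is near-optimal only on average over the prior.

### 1.2 Related Work

*Position Auctions with Substitution.* Abeliuk et al. [2014] solve MNL winner determination for separable CTRs, and Balseiro et al. [2025] solve it in general. Jiang et al. [2026] and Liu et al. [2026] give truthful-in-expectation 2-approximations for the cascade model, answering a question of Balseiro et al. Those two results concern welfare, where pivot payments suffice.

*Complexity of Payments.* Dobzinski and Ron [2021] and Rubinstein et al. [2021] construct allocation rules whose truthful implementation needs exponentially more communication than the rule itself. Gopalan et al. [2015] prove #P-hardness of computing optimal *expected* revenue. Our bounds concern payments at a single report profile, for Myerson's allocation rule in an existing auction model.

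*Parametric Optimization.* Carstensen [1983] proved that parametric shortest paths can have $n^{\Omega(\log n)}$ breakpoints; see also Mulmuley and Shah [2001] and Gajjar and Radhakrishnan [2019]. Dütting et al. [2024] carried this bound over to contracts with matching rewards. Our Lemma 4.3 is a non-recursive variant of the shortest-path construction. A breakpoint count alone does not make integration hard, since VCG payments integrate the same curves. Our additional step is to encode a formula in the curve.

The gadget of Section 5 adapts an idea of Eppstein and Lueker [2002], who encode Subset Sum through the function $e^x+e^{-x}$.

## 2 Model

There are $n$ advertisers, $m$ positions, and a public matrix of standalone CTRs $p_{ij}$. An *augmented allocation* $\chi$ consists of a matching with at most $K$ pairs and a rendering order. It gives advertiser $i$ a click probability $\pi_i(\chi)$, which is zero if $i$ is unmatched. Advertiser $i$ has a private value $v_i$ per click and quasi-linear utility.

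### 2.1 User Behavior Models

*MNL model.* Let $w_{ij}=p_{ij}/(1-p_{ij})$ be the odds. If $(i,j)$ belongs to the matching $M$, then
$$\pi_i=\frac{w_{ij}}{1+\sum_{e\in M}w_e}.$$

*Cascade model.* If $(i,j)\in M$, then $\pi_i=p_{ij}\prod_e(1-p_e)$, where $e$ ranges over the pairs rendered earlier.

In both models $\sum_i\pi_i\le1$, and removing an ad never lowers another ad's CTR.

The *winner determination problem* (WDP) is to maximize $\sum_i b_i\pi_i(\chi)$ for given bids $b$. We use two results of Balseiro et al. [2025]. The MNL WDP is solvable in polynomial time (their Section 4). In the cascade model, it is optimal to render the matched ads in decreasing order of bid (their Lemma 5.2).

### 2.2 Value Distributions

Values are drawn independently from a fixed distribution $F$ with density $f$, supported on an interval of $\mathbb R_+$. We assume that the virtual value $\phi(v)=v-(1-F(v))/f(v)$ is continuous and nondecreasing. Let $I_+$ be the open interval of interior values with $\phi>0$, assumed nonempty. Its left endpoint $r$ is the *reserve*.

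**Definition 2.1.** $F$ is *smooth* if $\phi$ is $C^3$ with $\phi'>0$ on $I_+$, and on each compact subinterval of $I_+$ it can be evaluated in time polynomial in the argument length and the number of output bits. A smooth $F$ is *affine* if $\phi$ is affine on $I_+$, and *curved* otherwise.

Uniform, exponential, and finite-mean Pareto distributions are affine. The distribution $F(v)=v^2$ is curved, with $\phi(v)=3v/2-1/(2v)$. So is the Rayleigh distribution, with $\phi(v)=v-1/v$.

### 2.3 Objectives

Myerson's auction excludes reports below $r$ and solves the WDP with bids $\phi(v_i)$. If $y_i(v)$ is the resulting CTR, an included advertiser pays
$$t_i(v)=v_i\,y_i(v)-\int_r^{v_i}y_i(z,v_{-i})\,dz. \tag{1}$$
We call $z\mapsto y_i(z,v_{-i})$ the *allocation curve*.

**Definition 2.2.** An *$\epsilon$-accurate auction* is a deterministic algorithm that receives rational $p,K,v$, of total bit length $L$, and a rational $\epsilon\in(0,1)$. It outputs rational payments and either an augmented allocation or an explicit rational lottery over augmented allocations. For every fixed $p,K,\epsilon$ and every profile $v$:

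- **(A)** $\sum_i\phi(v_i)\pi_i$ is within $\epsilon$ of its maximum.
- **(B)** No advertiser gains more than $\epsilon$ by changing its report.

An algorithm that outputs Myerson's allocation and approximates (1) within $\epsilon/2$ is $\epsilon$-accurate. Our lower bounds do not require individual rationality (IR).

ETH [Impagliazzo and Paturi, 2001] states that, for some $\delta>0$, no deterministic algorithm solves 3-SAT on $q$ variables in time $O(2^{\delta q})$. Constants in asymptotic notation may depend on $F$.

## 3 Reductions between Payments and Winner Determination

Fix all bids but one, and let $V(b)$ be the WDP optimum as a function of the remaining bid. This *value curve* is convex and piecewise linear, with slopes in $[0,1]$. The bidder's CTR in any optimal solution is a subgradient of $V$. We write $V'$ for the right derivative, so the allocation curve equals $V'\circ\phi$ almost everywhere on $I_+$.

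### 3.1 Payments from Winner Determination

**Theorem 3.1.** *Let $F$ be smooth. The following hold in both user models.*

1. *If $F$ is affine, with rational reserve and coefficients, then Myerson's auction is exactly computable with $n+1$ WDP calls.*
2. *Suppose the support is bounded with rational endpoints, and the conditions of Definition 2.1 hold on the closure of $I_+$. Then $O(n\epsilon^{-1/2})$ WDP calls give an $\epsilon$-accurate auction that is exactly IC and IR.*

*Proof.* If $\phi$ has constant slope $\kappa>0$ on $[z,z']$, then
$$\int_z^{z'}V'(\phi(s))\,ds=\frac{V(\phi(z'))-V(\phi(z))}{\kappa}. \tag{2}$$
Taking $[z,z']=[r,v_i]$ proves part 1. This is the usual weighted VCG payment.

For part 2, choose a rational $\tilde r\ge r$ and a nonnegative, continuous, strictly increasing, piecewise affine function $\tilde\phi$ on the values at least $\tilde r$. Set $\tilde\phi=0$ below $\tilde r$. Since $\phi''$ is bounded on $I_+$, interpolation achieves $|\tilde\phi-\max(\phi,0)|\le\epsilon/2$ with rational data and $O(\epsilon^{-1/2})$ pieces.

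Run Myerson's auction with $\tilde\phi$ and $\tilde r$. Its allocation is monotone, so it is IC and IR. Applying (2) to each piece gives its exact payments. Condition (A) follows from $\sum_i\pi_i\le1$. ∎

### 3.2 Areas from Payments

Fix an interval $J\subset I_+$ with rational endpoints and length at most 1. Take it short enough that
$$B=\phi(J)=[\beta_1,\beta_2]\quad\text{satisfies}\quad 0<\beta_1<\beta_2\le\tfrac32\beta_1 .$$
Let $\psi=\phi^{-1}$ on $B$. If $F$ is curved, we also choose $J$ so that $\phi''\ne0$ on it. Then $\psi''$ is Lipschitz, has constant sign, and is bounded away from zero on $B$.

A *test instance* has $K=m$, real CTRs in $[0,2/3]$, a distinguished advertiser $0$, and real bids in $B$ for the competitors. Its value curve is that of advertiser $0$.

To *run* an auction on a test instance, we supply rational CTRs in $[0,2/3]$ and rational competitor reports. We choose these so that every CTR and every competitor's virtual value is within $\epsilon/n$ of its target. In particular, zero CTRs may be replaced by positive ones.

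When advertiser $0$ reports $z$, let $y(z)$ be its CTR, $t(z)$ its payment, and $u(z)=z\,y(z)-t(z)$. One run determines $u(z)$.

**Lemma 3.2.** *For every $\epsilon$-accurate auction, every test instance, and all rational $z<z'$ in $J$,*
$$u(z')-u(z)=\int_z^{z'}V'(\phi(s))\,ds\pm O(\sqrt\epsilon).$$

*Proof.* Rounding changes the CTR vector of each augmented allocation by $O(\epsilon)$ in $\ell_1$ norm. It therefore changes each payoff by $O(\epsilon)$. By (A), for rational $s\in J$ and all $b\in B$,
$$V(b)\ge V(\phi(s))+y(s)\,(b-\phi(s))-O(\epsilon). \tag{3}$$
By (B), for rational $s<s'$,
$$(s'-s)\,y(s)-\epsilon\le u(s')-u(s)\le(s'-s)\,y(s')+\epsilon. \tag{4}$$
If $z'-z<\sqrt\epsilon$, the claim follows from (4). Otherwise, take a uniform grid $z=z_0<\dots<z_M=z'$ with step $h\in[\sqrt\epsilon/2,\sqrt\epsilon]$, and put $y^*=V'\circ\phi$.

Apply (3) with $s=z_a$ and $b=\phi(z_{a\pm1})$. Since $V$ is convex and $\phi'$ is bounded below on $J$,
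$$y^*(z_{a-1})-O(\epsilon/h)\le y(z_a)\le y^*(z_{a+1})+O(\epsilon/h)\qquad(0<a<M).$$
Now sum (4) over the grid. The terms involving $y(z_0)$ and $y(z_M)$ are at most $h$ each. Because $y^*$ is monotone with values in $[0,1]$, its shifted Riemann sums are within $O(h)$ of its integral. The total error is $O(h+\epsilon/h)=O(\sqrt\epsilon)$. ∎

**Corollary 3.3.** *Suppose the value curves $V,\tilde V$ of two test instances agree at $\phi(z)$ and $\phi(z')$, for rational $z<z'$ in $J$. Then four runs of an $\epsilon$-accurate auction determine*
$$\int_{\phi(z)}^{\phi(z')}\bigl(\tilde V(b)-V(b)\bigr)\,\psi''(b)\,db$$
*up to an additive error $O(\sqrt\epsilon)$.*

*Proof.* Lemma 3.2 and the substitution $s=\psi(b)$ give an estimate of $\int(\tilde V'-V')\psi'\,db$. Integrate by parts. The boundary terms vanish. ∎

## 4 Multinomial Logit Model

This section proves two theorems.

**Theorem 4.1.** *For every smooth $F$, there are MNL instances with $n$ advertisers and $n$ positions in which one allocation curve has $n^{\Omega(\log n)}$ steps.*

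**Theorem 4.2.** *Let $F$ be curved. Then 3-SAT on $q$ variables reduces, in time $2^{O(\sqrt q)}$, to four runs of any $\epsilon$-accurate MNL auction with $L=2^{O(\sqrt q)}$ and $1/\epsilon=2^{O(q)}$. Consequently:*

- *An $\epsilon$-accurate MNL auction with running time $\mathrm{poly}(L,\log(1/\epsilon))$ would solve 3-SAT in time $2^{O(\sqrt q)}$.*
- *Under ETH, there is $c>0$ such that no $\epsilon$-accurate MNL auction runs in time $O(L^{c\log L}\epsilon^{-c})$.*

Section 4.1 builds a small graph whose longest path runs through all truth assignments as a parameter varies. Section 4.2 adds a bonus for falsifying a clause, so each satisfying assignment leaves a dent in the longest-path function. Section 4.3 turns this function into a value curve, where Corollary 3.3 detects the dents.

### 4.1 A Graph that Reads Digits

Fix $k\ge1$ and set $N=2^k$, $R=8N$, and $Z=64N^4R$. Consider sequences $d=(d_1,\dots,d_{N-1})$ of digits in $\{0,\dots,N-1\}$. Write
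$$s_t=d_1+\dots+d_t,\qquad g_t=d_t\,s_{t-1}.$$
Step $t$ has *level* $\operatorname{lev}(t)=j$ if $t$ is an odd multiple of $2^{j-1}$. For a real parameter $\mu$, define
$$\Phi_j(d,\mu)=\sum_{t:\,\operatorname{lev}(t)=j}\Bigl[2R^j\mu\,d_t-d_t^2-2\sum_{i=1}^{j-1}R^{j-i}\bigl(g_{t+2^{i-1}}-g_{t-2^{i-1}}\bigr)\Bigr]$$
and $\Phi=\sum_{j=1}^kZ^{k-j}\Phi_j$. The steps $t\pm2^{i-1}$ lie in $\{1,\dots,N-1\}$ and have level $i$.

Let $G$ be the layered graph with vertices $(t,s)$, where $0\le t<N$ and $0\le s\le t(N-1)$. For each choice of $d_t$, it has an edge from $(t-1,s)$ to $(t,s+d_t)$. Sequences correspond to paths from $(0,0)$ to the last layer.

After expansion, each term of $\Phi$ depends on a single pair $(s_{t-1},d_t)$. Hence $\Phi$ is a path length, for edge weights that are affine in $\mu$ with integer coefficients of magnitude $2^{O(k^2)}$. The graph has $O(N^4)$ edges.

For $x\in\{0,\dots,N-1\}^k$, define the sequence $d^x$ by $d^x_t=x_{\operatorname{lev}(t)}$, and let $\mu_x=\sum_jx_jR^{-j}$.

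**Lemma 4.3.** *If $\mu\in[\mu_x,\ \mu_x+R^{-k}/8]$, then $\Phi(d^x,\mu)\ge\Phi(d,\mu)+1/4$ for every $d\ne d^x$.*

*Proof.* Let $\theta_j=R^j\mu-\sum_{i<j}R^{j-i}x_i$. Then
$$0\le\theta_j-x_j\le\frac{N-1}{R-1}+\frac18\le\frac14 .$$
With $E_{t,i}(d)=g_{t+2^{i-1}}-g_{t-2^{i-1}}-x_id_t$, we can rewrite
$$\Phi_j=\sum_{t:\,\operatorname{lev}(t)=j}\Bigl[\theta_j^2-(d_t-\theta_j)^2-2\sum_{i<j}R^{j-i}E_{t,i}(d)\Bigr].$$

Suppose $d$ agrees with $d^x$ on all levels up to $i$. Then
$$E_{t,i}(d)=x_i\sum_{\substack{t-2^{i-1}\le t'<t+2^{i-1}\\ t'\ne t}}d_{t'} .$$
Every $t'$ in this sum has level at most $i$, so $E_{t,i}(d)=E_{t,i}(d^x)$. For arbitrary $d$, we have $|E_{t,i}(d)-E_{t,i}(d^x)|\le3N^3$.

Let $\ell$ be the lowest level on which $d$ and $d^x$ differ, and put $\Delta_j=\Phi_j(d^x,\mu)-\Phi_j(d,\mu)$.

- For $j<\ell$, we have $\Delta_j=0$.
- For $j=\ell$, the $E$ terms cancel. Each wrong digit loses at least $(3/4)^2-(1/4)^2$, so $\Delta_\ell\ge1/2$.
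- For $j>\ell$, the $E$ terms with $i<\ell$ cancel. Hence $|\Delta_j|\le N(N^2+12N^3R^{j-\ell})\le13N^4R^{j-\ell}$.

Combining the three cases,
$$\sum_jZ^{k-j}\Delta_j\ge Z^{k-\ell}\Bigl(\frac12-\frac{13N^4}{64N^4-1}\Bigr)\ge\frac14 . \qquad ∎$$

### 4.2 Encoding a Formula

**Lemma 4.4.** *Fix a rational interval $[\nu_0,\nu_1]$ of positive length. Let $\Gamma$ be a 3-CNF formula on $k^2$ variables, with distinct clauses, that neither constant assignment satisfies. In time $2^{O(k)}$, one can construct an acyclic graph with a source, a sink, and two sets of edge weights affine in $\nu$. The coefficients are rationals with $O(k^2)$ bits, and the two longest-path functions $\Lambda,\tilde\Lambda$ satisfy:*

1. *$\Lambda\le\tilde\Lambda$, with equality outside $[\nu_0,\nu_1]$.*
2. *If $\Gamma$ is unsatisfiable, then $\Lambda=\tilde\Lambda$.*
3. *If $\Gamma$ is satisfiable, then $\int(\tilde\Lambda-\Lambda)\,d\nu\ge2^{-O(k^2)}$.*

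*Proof.* Split the variables into $k$ blocks of $k$ bits. A path $d$ *spells* the assignment whose $j$th block is the binary expansion of $d_{2^{j-1}}$. Thus $d^x$ spells $x$.

For each clause $C$, form a copy $G_C$ of $G$. At step $2^{j-1}$, keep only the digits that falsify every literal of $C$ in block $j$. The full paths of $G_C$ are exactly those spelling an assignment that falsifies $C$.

Join $G$ and all the $G_C$ in parallel between a new source and a new sink. In the first weighting, paths through $G$ have length $8\Phi$, and paths through any $G_C$ have length $8\Phi+1$. The bonus is placed on the edge leaving the source. In the second weighting, every path has length $8\Phi+1$.

Then $\Lambda\le\tilde\Lambda$, with equality whenever some maximizer of $\Phi$ spells a falsifying assignment. This gives part 2. If $x$ satisfies $\Gamma$, Lemma 4.3 gives $\tilde\Lambda-\Lambda=1$ on an interval of $\mu$ of length $R^{-k}/8$.

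The coefficient of $\mu$ in $\Phi$ is a linear form in $d$ whose coefficients are all at least 2. So there is an explicit $M=2^{O(k^2)}$ such that the all-$0$ sequence is optimal for $\mu\le-M$ and the all-$(N-1)$ sequence is optimal for $\mu\ge M$. Both spell falsifying assignments. Substituting for $\mu$ the affine function of $\nu$ that maps $[\nu_0,\nu_1]$ onto $[-M,M]$ gives parts 1 and 3. ∎

### 4.3 From Paths to Auctions

For $\lambda<\beta_1$, define the increasing function $\nu(\lambda)=(\beta_2-\lambda)/(\beta_1-\lambda)$. Put $\lambda_0=(\beta_1+\beta_2)/4$ and $\lambda_1=\beta_2/2$. Fix rational constants $\nu_0,\nu_1,\omega$ with
$$\nu(\lambda_0)<\nu_0<\nu_1<\nu(\lambda_1),\qquad 0<\omega\beta_2\le(\beta_2-\beta_1)/4 .$$

Take an acyclic graph with a source–sink path and rational edge weights $a_e+a'_e\nu$. Let $\Lambda$ be its longest-path function, and let $S$ be a positive integer with $S\ge\sum_e(|a_e|+|a_e'|)$. We build a test instance as follows.

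- Subdivide each edge $e$ by a new vertex, also called $e$.
- Create a competitor for each vertex except the sink, and a position for each vertex except the source.
- Original vertices bid $\beta_1$, and subdivision vertices bid $\beta_2$.
- Add advertiser $0$, with a private position of odds 1.

There are equally many advertisers and positions, say $n$. Put $H=25S$ and $\gamma=\omega/(2Hn)$. Each competitor that has a position of its own has odds $\gamma H$ there. For each original edge $e$ from $i$ to $j$, set
$$w_{i,e}=\gamma(H+a_e),\qquad w_{e,j}=\gamma(H+a_e').$$
All other odds are zero.

**Lemma 4.5.** *The value curve $V$ is strictly increasing on $B$, and $[\lambda_0,\lambda_1]\subseteq V(B)\subseteq[0,7\beta_1/8]$. For $b\in B$ and $\lambda\in[0,7\beta_1/8]$, we have $V(b)=\lambda$ if and only if*
$$b=2\lambda-\gamma H\sum_{i\ne0}(b_i-\lambda)-\gamma(\beta_1-\lambda)\,\Lambda(\nu(\lambda)). \tag{5}$$

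*Proof.* In any matching, the competitors' odds sum to at most $\omega$. Hence $b/2\le V(b)\le b/2+\omega\beta_2$. Together with $\beta_2\le\frac32\beta_1$, this gives both inclusions.

Clearing the MNL denominator shows that $V(b)=\lambda$ if and only if
$$\max_M\sum_{(i,j)\in M}(b_i-\lambda)w_{ij}=\lambda ,$$
where $b_0=b$. Advertiser $0$ contributes $b-\lambda>0$ to this maximum. It remains to find the competitors' contribution.

Divide their weights by $\gamma(\beta_1-\lambda)$, and note that $1\le\nu(\lambda)\le12$. Each competitor matched at positive odds earns a base amount, $H$ or $H\nu(\lambda)$, that does not depend on its position. The remaining terms total at most $12S$ in absolute value. Since $H>24S$, an optimal matching places every competitor at positive odds, provided such a matching exists.

In such a matching, consider the competitors that are not in their own positions. Their pairs form a source–sink path together with cycles, and the graph has no cycles. Conversely, every source–sink path gives such a matching. The competitors' optimum is therefore
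$$\gamma H\sum_{i\neq0}(b_i-\lambda)+\gamma\max_P\sum_{e\in P}\bigl[(\beta_1-\lambda)a_e+(\beta_2-\lambda)a_e'\bigr].$$
This yields (5). Since $V$ is nondecreasing and (5) determines $b$ from $V(b)$, the curve is strictly increasing. ∎

*Proof of Theorem 4.1.* Add a sink to $G$, and rescale its parameter so that $\mu\in[0,1]$ corresponds to $\nu\in[\nu_0,\nu_1]$. By Lemma 4.3, $\Lambda$ has at least $N^k=2^{k^2}$ distinct linear pieces on this interval. Because $\beta_1\ne\beta_2$, they give distinct linear pieces of (5), and hence of $V$. The instance has $O(2^{4k})$ advertisers. Padding with advertisers and positions of zero CTR gives every large $n$. ∎

*Proof of Theorem 4.2.* Pad the formula to $k^2$ variables, where $k=\lceil\sqrt q\rceil$. Remove duplicate clauses and test the two constant assignments. Then apply Lemma 4.4 and build test instances for both weightings, using the same $S=2^{O(k^2)}$. The competitors' reports are the endpoints of $J$, and $L=2^{O(k)}$.

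The two versions of (5) agree outside $(\lambda_0,\lambda_1)$. Since $V(\beta_1)\le\lambda_0$ and $V(\beta_2)\ge\lambda_1$, the curves $V$ and $\tilde V$ agree at both endpoints of $B$. Also $\tilde V^{-1}\le V^{-1}$, so $\tilde V\ge V$. Computing the area between them along the other axis gives
$$\int_B(\tilde V-V)\,db=\gamma\int_{\lambda_0}^{\lambda_1}(\beta_1-\lambda)\,(\tilde\Lambda-\Lambda)(\nu(\lambda))\,d\lambda .$$
On $[\lambda_0,\lambda_1]$, both $\beta_1-\lambda$ and $\nu'(\lambda)$ lie between positive constants. The area is therefore zero if the formula is unsatisfiable, and at least $2^{-O(k^2)}$ otherwise.

Since $\psi''$ has constant sign and is bounded away from zero, the same gap holds for $|\int_B(\tilde V-V)\psi''|$. By Corollary 3.3, four runs with a suitable $\epsilon=2^{-O(k^2)}$ distinguish the two cases.

The first consequence is immediate. For the second, these inputs have $L^{c\log L}\epsilon^{-c}=2^{O(cq)}$, which contradicts ETH when $c$ is small enough. ∎

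**Remark.** Both substitution and non-separability are needed for Theorem 4.1. Without substitution, an advertiser's CTR takes at most $m+1$ values. With separable odds $w_{ij}=\alpha_i\theta_j$, fix advertiser $0$'s position. The competitors' best matching at $\lambda$ then depends only on the signs and order of the numbers $(b_i-\lambda)\alpha_i$, which change $O(n^2)$ times.

## 5 Cascade Model

In the cascade model, the allocation curve can have exponentially many steps, and payments can count satisfying assignments.

**Theorem 5.1.** *For every smooth $F$ and every sufficiently large $d$, there is a cascade instance with $2d+1$ advertisers and positions in which one allocation curve has at least $2^d$ steps.*

**Theorem 5.2.** *Let $F$ be curved. Counting the satisfying assignments of a 3-CNF formula reduces in polynomial time to six runs of any $\epsilon$-accurate cascade auction, with $\log(1/\epsilon)$ polynomial in the formula size. Hence, unless the polynomial hierarchy collapses, no such auction runs in time $\mathrm{poly}(L,\log(1/\epsilon))$, even with a WDP oracle.*

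### 5.1 Finding the Nearest Sum

Take integer pairs $(s_g^0,s_g^1)$ for $g=1,\dots,d$. Call an integer $\sigma$ *attainable* if $\sigma=\sum_gs_g^{x_g}$ for some $x\in\{0,1\}^d$. Let $S\ge1$ be an upper bound on $\sum_g(|s_g^0|+|s_g^1|)$.

Fix rationals $b^*<\beta_{\rm lo}$ in the interior of $B$, and set
$$\kappa=\beta_{\rm lo}-b^*/2,\qquad\beta_{\rm hi}=\beta_{\rm lo}+2^{-d}\kappa .$$
For large $d$, we have $\beta_{\rm hi}\in B$. Let $0<\delta\le\delta_0/S$, where $\delta_0\le1/100$ is a sufficiently small constant.

Gadget $g$ has a high advertiser bidding $\beta_{\rm hi}$, a low advertiser bidding $\beta_{\rm lo}$, and two positions $(g,0),(g,1)$. For $x\in\{0,1\}$:

- The high advertiser has CTR $1-\frac12e^{-\delta s_g^x}$ at $(g,x)$.
- The low advertiser has CTR $1-\frac12e^{2\delta s_g^x}$ at $(g,1-x)$.

Advertiser $0$ has a private position with CTR $1/2$. All other CTRs are zero. We parametrize advertiser $0$'s bid by
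$$b(\tau)=b^*+2\kappa(1-e^{-2\delta\tau}),\qquad|\tau|\le2S .$$
For small $\delta_0$, these bids lie in the interior of $B$ and below $\beta_{\rm lo}$.

**Lemma 5.3.** *For $|\tau|\le2S$,*
$$V(b(\tau))=\beta_{\rm hi}-2\cdot4^{-d}\kappa\,e^{-\delta\tau}\min_{\sigma\text{ attainable}}\cosh\bigl(\delta(\sigma-\tau)\bigr).$$
*Thus an optimal allocation selects an attainable sum $\sigma$ nearest to $\tau$, and advertiser $0$ receives CTR $4^{-d}e^{\delta\sigma}/2$.*

*Proof.* Render the ads in decreasing order of bid. It is optimal to show advertiser $0$, who comes last. Let $Q_{\rm hi}$ be the probability that no high ad is clicked, and $Q$ the probability that no competitor is clicked. The payoff is $\beta_{\rm hi}$ minus the loss
$$(\beta_{\rm hi}-\beta_{\rm lo})Q_{\rm hi}+(\beta_{\rm lo}-b/2)Q=4^{-d}\kappa\,\bigl(2^dQ_{\rm hi}+\rho\,4^dQ\bigr),$$
where $\rho=e^{-2\delta\tau}\in[0.9,1.1]$.

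If every competitor is matched within its gadget, then $2^dQ_{\rm hi}=e^{-\delta\sigma}$ and $4^dQ=e^{\delta\sigma}$ for the corresponding attainable $\sigma$. The last bracket then equals $2e^{-\delta\tau}\cosh(\delta(\sigma-\tau))$ and is at most $e^{0.01}(1+\rho)$.

Otherwise, $Q$ lacks at least one factor of $1/2$. The bracket is then at least $e^{-0.03}(1+2\rho)$, which is larger. ∎

*Proof of Theorem 5.1.* Use the pairs $(0,2^{g-1})$. Each integer $\sigma\in[0,2^d-1]$ is the unique nearest sum on an interval of $\tau$, and different sums give different CTRs. ∎

### 5.2 Counting with Payments

We use a variant of the standard reduction from 3-SAT to Subset Sum, proved in Appendix A.

**Lemma 5.4.** *Given a 3-CNF formula $\Gamma$ on $q$ variables, one can construct in polynomial time integer pairs with the following property. The attainable sums in $[0,2^{q+1}]$ are exactly the even integers and the integers $2x+1$ for which the binary expansion of $x$ satisfies $\Gamma$.*

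*Proof of Theorem 5.2.* Apply Lemma 5.4 to three formulas on $q$ variables: the input $\Gamma$, an unsatisfiable formula $\Gamma_0$, and a formula $\Gamma_1$ with exactly one solution. Pad with pairs $(0,0)$ to a common large $d$, and use a common $S$ and $\delta$. Let $V_\Gamma,V_0,V_1$ be the value curves.

By bisection, find rational reports $z,z'$ whose virtual values correspond to $\tau$ within $1/4$ of $0$ and of $2^{q+1}$, respectively. Both integers are attainable in all three instances. By Lemma 5.3, the three curves agree at $\phi(z)$ and at $\phi(z')$.

Between these bids, $V_\Gamma-V_0$ consists of one triangle for each attainable odd integer $o$. The triangle's base is $[b(o-\frac12),b(o+\frac12)]$, of length $4\kappa e^{-2\delta o}\sinh\delta$. Its apex is above $b(o)$, at height $2\cdot4^{-d}\kappa e^{-\delta o}(\cosh\delta-1)$. Its area is therefore $Ae^{-3\delta o}$, where
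$$A=4^{1-d}\kappa^2\sinh\delta\,(\cosh\delta-1)=\Theta(4^{-d}\delta^3).$$

All these bids lie within $O(2^q\delta)$ of $b^*$. Since $\psi''$ is Lipschitz and bounded away from zero,
$$\int_{\phi(z)}^{\phi(z')}(V_\Gamma-V_0)\,\psi''\,db=A\,\psi''(b^*)\cdot\#\Gamma\cdot\bigl(1\pm O(2^q\delta)\bigr),$$
where $\#\Gamma\le2^q$ is the number of solutions. The same formula holds for $\Gamma_1$, with $\#\Gamma_1=1$.

By Corollary 3.3, six runs estimate both integrals within $O(\sqrt\epsilon)$. Choose
$$\delta=\eta\,4^{-q}/S,\qquad\sqrt\epsilon=\eta\,2^{-q}4^{-d}\delta^3$$
for a small rational constant $\eta$. The ratio of the two estimates is then $\#\Gamma\pm O(\eta)$, and rounding recovers $\#\Gamma$. The rounded instances need only polynomially many bits, and they can be computed in polynomial time because $F$ is smooth.

Counting solutions of 3-CNF formulas is #P-complete [Valiant, 1979]. The cascade WDP with rational input is solvable in polynomial time with an NP oracle. An auction as in the statement would therefore give $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{NP}}$. The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ [Toda, 1991], so it would collapse. ∎

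## A Missing Proof of Section 5.2

*Proof of Lemma 5.4.* Let $x_1,\dots,x_q$ be the variables of $\Gamma$. Add two bits $x_0$ and $x_{q+1}$, and put $X=\sum_{i=0}^{q+1}2^ix_i$. Add the literal $\neg x_0$ to every clause, and give the $c$th clause weight $W_c=2^{q+3}10^c$. Create the following pairs.

- For each bit $i$, create one pair. Its entry for $x_i=x$ is $2^ix$ plus the total weight of the clauses that this setting satisfies.
- For each clause $c$, create three slack pairs $(0,W_c)$.
- Create one pair whose entries both equal $-4\sum_cW_c$.

Every attainable sum has the form $X+\sum_ce_cW_c$, with integers $e_c\in[-4,3]$. If some $e_c\ne0$, the second term is a nonzero multiple of $2^{q+3}$. Since $0\le X<2^{q+2}$, the sum then lies outside $[0,2^{q+1}]$.

The slack pairs can make every $e_c$ zero exactly when all the extended clauses are satisfied. This happens if and only if $x_0=0$ or $(x_1,\dots,x_q)$ satisfies $\Gamma$. ∎
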